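# Tight approximation thresholds for selecting association rules with limited overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A large collection of association rules can be summarized by a subset that makes as many true-positive predictions as possible and at most $B$ false-positive ones. Davis, Schwarz and Terzi proved that finding such a subset is NP-hard. We determine how well the problem can be approximated as a function of its *overlap* $d$. This is the largest number of rules, with pairwise different sets of true positives, that err on the same transaction.

For any constant $\lambda\ge1$, a greedy algorithm of a known type obtains a $1-e^{-\lambda/d}$ fraction of the optimum with at most $\lambda B$ false positives. We prove that no polynomial-time algorithm improves this fraction by a constant factor greater than one. This holds for every fixed $d$ unless P = NP. Unless NP = ZPP, it also holds for every efficiently computable $d=d(n)\le n^\beta$, where $n$ is the number of transactions and $\beta<1$ is a constant. If $d$ is fixed and counts all the rules that err on a transaction, the same threshold follows from the Unique Games Conjecture. For Red-Blue Set Cover with fixed overlap $d$ and $n_+$ blue elements, we show that the greedy ratio $d\ln n_+$ is optimal, including its leading constant, unless P = NP.

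## 1 Introduction

Mining algorithms often return more association rules than an analyst can read. Davis, Schwarz and Terzi [8] proposed keeping, for each consequent, a subset of the rules that predicts that consequent well. In their 1-RULE model, a subset predicts the consequent whenever at least one of its rules applies. The task is to maximize the number of correct predictions under a budget on the wrong ones. Their Proposition 3.1 states that this task is NP-hard, and they give a greedy heuristic for it without an approximation guarantee.

The difficulty comes from rules that share their mistakes. Consider the card payments in Table 1 and the rules $r_1:\{\text{foreign}\}\to\{\text{fraud}\}$, $r_2:\{\text{night}\}\to\{\text{fraud}\}$ and $r_3:\{\text{new card}\}\to\{\text{fraud}\}$. Each of $r_2$ and $r_3$ raises one false alarm, and it is the same false alarm, $t_4$. A budget of one therefore pays for both rules, and together they find every fraud.

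Table 1: A database of card payments.

| Transaction | Items |
|---|---|
| $t_1$ | foreign, night, fraud |
| $t_2$ | foreign, night, new card, fraud |
| $t_3$ | new card, fraud |
| $t_4$ | foreign, night, new card |
| $t_5$ | foreign |

If $d$ rules can share a mistake, an optimal selection may fit $d$ times as many rules into its budget as a selection that shares nothing. We show that, in the worst case, an efficient algorithm can recover essentially none of this advantage.

**1.1 The problem.** We ask what fraction of the optimum for budget $B$ can be obtained in polynomial time with at most $\lambda B$ false positives. The problem of [8] is the case $\lambda=1$.

We measure sharing in two ways. The *frequency* is the largest number of rules that err on one transaction. The *overlap* is defined in the same way, except that rules with identical true positives are counted once. When either is at most $d$, the fraction $1-e^{-\lambda/d}$ is achievable (Proposition 4.1, which adapts known greedy analyses).

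Our contribution is the lower bounds in Table 2. The first three rows match the greedy guarantee. The second row shows in particular that, unless NP = ZPP, the unrestricted problem has no $n^{1-\varepsilon}$-factor approximation, even if the budget may be exceeded by a constant factor.

Table 2: Lower bounds. Here $\lambda\ge1$, $\varepsilon>0$ and $\beta<1$ are constants, $n$ is the number of transactions, and $d(n)$ is efficiently computable.

| Instances | Unattainable fraction | Assumption | Theorem |
|---|---|---|---|
| overlap $\le d$, $d$ fixed | $1-e^{-\lambda/d}+\varepsilon$ | P ≠ NP | 3.1(a) |
| overlap $\le d=d(n)\le n^\beta$ | $(1+\varepsilon)(1-e^{-\lambda/d})$ | NP ≠ ZPP | 3.2 |
| frequency $\le d$, $d$ fixed | $1-e^{-\lambda/d}+\varepsilon$ | Unique Games Conjecture, P ≠ NP | 3.1(b) |
| frequency $\le d$, $d$ fixed | $1-e^{-\lambda(2-2^{1-d})/d}+\varepsilon$ | P ≠ NP | 3.1(c) |

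All the bounds come from one construction, which assigns false positives to labeled vertices. If a given formula is satisfiable, some labeling shares its false positives about $d$ ways. If it is not, then outside a small exceptional set no partial labeling shares a noticeable fraction of them, however few vertices it labels. This last property lets us combine the construction with any set system and multiply the hardness of the set system by $d$.

**1.2 Roadmap.** Section 2 fixes notation and states the hardness results we start from. Section 3 defines the problems and proves the lower bounds. Section 4 gives the matching algorithms. We discuss related work in Section 5 and conclude in Section 6.

## 2 Preliminaries

Let $T$ be a database of $n$ transactions, with repetitions allowed, and let $\mathcal R$ be a collection of $m$ rules with a common right-hand side $Y$. A transaction is *positive* if it contains $Y$ and *negative* otherwise. We write $T^+$ and $T^-$ for the two classes and put $n_+=|T^+|$.

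A rule $r:X\to Y$ *applies* to the transactions that contain $X$. Among these, the positive ones form $\mathrm{TP}(r)$ and the negative ones form $\mathrm{FP}(r)$. For $S\subseteq\mathcal R$, let
$$\mathrm{TP}(S)=\bigcup_{r\in S}\mathrm{TP}(r),\qquad \mathrm{FP}(S)=\bigcup_{r\in S}\mathrm{FP}(r).$$
These are the sets $\mathrm{TP}_1(S)$ and $\mathrm{FP}_1(S)$ of [8].

**DEFINITION 2.1.** Rules $r$ and $r'$ are *equivalent* if $\mathrm{TP}(r)=\mathrm{TP}(r')$. The *overlap* of an instance is the largest number of pairwise inequivalent rules that apply to one negative transaction. Its *frequency* is the largest number of rules that apply to one negative transaction.

The overlap is at most the frequency, and both are easy to compute. Rules $X\to Y$ and $X'\to Y$ are equivalent exactly when $X\cup Y$ and $X'\cup Y$ generate the same closed itemset [21].

**EXAMPLE 2.1.** In Table 1, all three rules apply to $t_4$, and $r_1$ is equivalent to $r_2$. The frequency is 3 and the overlap is 2.

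Our reductions specify only the sets $\mathrm{TP}(r)$ and $\mathrm{FP}(r)$. To obtain a database, create an item $x_r$ for each rule and one more item $y$. Put $y$ in the positive transactions, put $x_r$ in the transactions of $\mathrm{TP}(r)\cup\mathrm{FP}(r)$, and let $r$ be $\{x_r\}\to\{y\}$. All fixed real parameters are taken to be rational.

**2.1 Projection games.** A *projection game* consists of a bipartite multigraph with sides $V$ and $U$, a distribution on its edges, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling assigns elements of $\Sigma$ to $V$ and elements of $\Gamma$ to $U$. It satisfies $e=(v,u)$ if $\pi_e$ sends the label of $v$ to the label of $u$. The *value* of the game is the largest probability of satisfying a random edge.

We use three statements of the following form. For every $\eta>0$ there is a polynomial-time reduction from 3SAT to games with uniformly distributed edges and with alphabets whose sizes depend only on $\eta$. Satisfiable formulas yield value at least $1-\eta$, unsatisfiable formulas yield value at most $\eta$, and in addition:

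- **(G1)** Satisfiable formulas yield value 1, and the graph is simple and regular on each side.
- **(G2)** Every element of $\Gamma$ has at most two preimages under each $\pi_e$.
- **(G3)** Every $\pi_e$ is a bijection.

Statement (G1) follows from the PCP and parallel repetition theorems [2, 23], in the regular form of [12]. Statement (G2) is the 2-to-1 Games Theorem [9, 16]. Its edge weights can be replaced by parallel edges with an arbitrarily small change in value. Statement (G3) is the Unique Games Conjecture [15]. A proof of it has been announced [20], but we list it as an assumption wherever we use it.

A *$q$-star* is a tuple $\sigma=(e_1,\dots,e_q)$ of edges, not necessarily distinct, with a common endpoint in $U$. We call the indices $i$ its *slots* and write $v_i$ for the endpoint of $e_i$ in $V$. To draw a random star, draw $u$ from the marginal distribution on $U$, and then draw $q$ edges independently, conditioned on having endpoint $u$. Each $e_i$ then has the edge distribution of the game.

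A *partial labeling* is a map $\ell:W\to\Sigma$ with $W\subseteq V$. Slots $i\ne j$ *agree* under $\ell$ if $v_i,v_j\in W$ and $\pi_{e_i}(\ell(v_i))=\pi_{e_j}(\ell(v_j))$. In a game of value at most $\eta$,
$$\Pr_\sigma[\text{slots } i \text{ and } j \text{ agree under }\ell]\le\eta. \tag{2.1}$$
To see this, extend $\ell$ arbitrarily to $V$, and label each $u$ with $\pi_e(\ell(v))$ for a random edge $e=(v,u)$ at $u$. The expected value of this labeling is at least the probability in (2.1).

**2.2 Hard set systems.** The next lemma is Feige's theorem on maximum coverage [12], in the form for all solution sizes used by Feige, Lovász and Tetali [13]. We include a proof of the exact statement we need. Set families are indexed, so a set may occur more than once.

**LEMMA 2.1.** *For every $\gamma\in(0,1)$ there is a polynomial-time reduction from 3SAT to triples $(\Omega,\mathcal F,k)$, where $\mathcal F$ is a family of subsets of $\Omega$, each of size $|\Omega|/k$, with the following properties. If the formula is satisfiable, then $k$ of the sets cover $\Omega$. Otherwise, for every $j\ge0$, any $j$ sets cover at most a $1-e^{-j/k}+\gamma$ fraction of $\Omega$.*

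*Proof.* Choose an integer $C$ with $e^{-C}\le\gamma$. Then choose $q\ge2$ such that $(1-1/q)^{qx}\ge e^{-x}-\gamma/2$ for all $x\in[0,C]$. Put $L=\lceil 4qC/\gamma\rceil$ and apply (G1) with $\eta=\gamma/(4q^2L^2)$. By regularity, all $q$-stars are equally likely and each $v_i$ is uniform.

Let $\Omega$ consist of the pairs $(\sigma,z)$, where $\sigma$ is a $q$-star and $z:\Gamma\to\{1,\dots,q\}$. Put $k=|V|$. For $v\in V$ and $a\in\Sigma$, define
$$A_{v,a}=\{(\sigma,z):\ v_i=v \text{ and } z(\pi_{e_i}(a))=i\text{ for some } i\}.$$
Since the graph is simple, slots with the same vertex hold the same edge, so at most one $i$ can witness membership. Hence $|A_{v,a}|=|\Omega|/k$.

Suppose a labeling satisfies every edge, and take the $k$ sets it specifies. If the center of $\sigma$ has label $c$, then $(\sigma,z)$ is covered through slot $z(c)$.

Now suppose the value is at most $\eta$, and take $j$ sets. We may assume $j\le Ck$, since otherwise the claimed bound is at least 1. Let $L_v$ be the set of labels $a$ for which $A_{v,a}$ was taken. Call a star *bad* if some $|L_{v_i}|$ exceeds $L$, or if the sets $\pi_{e_i}(L_{v_i})$ are not pairwise disjoint.

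By Markov's inequality, the first event has probability at most $qC/L$. For the second, give a random label from $L_v$ to each $v$ with $1\le|L_v|\le L$. Two slots whose lists have size at most $L$ and have intersecting projections then agree with probability at least $L^{-2}$. By (2.1),
$$\Pr[\sigma\text{ is bad}]\le qC/L+q^2L^2\eta\le\gamma/2.$$

Put $s(\sigma)=\sum_i|L_{v_i}|$, whose mean is $qj/k$. If $\sigma$ is not bad, then $(\sigma,z)$ is uncovered whenever $z$ avoids one specified value at each of at most $s(\sigma)$ distinct arguments. By convexity, the uncovered fraction of $\Omega$ is at least
$$\mathbb E\big[(1-1/q)^{s(\sigma)}\big]-\gamma/2\ \ge\ (1-1/q)^{qj/k}-\gamma/2\ \ge\ e^{-j/k}-\gamma.\qquad\square$$

We also use the optimal hardness of Set Cover [11, 19].

- **(SC)** For every $\gamma>0$ there is a polynomial-time reduction from 3SAT formulas $\psi$ to triples $(\Omega,\mathcal F,k)$ with $|\Omega|\ge|\psi|^{\Omega(1)}$. If $\psi$ is satisfiable, at most $k$ sets of $\mathcal F$ cover $\Omega$. Otherwise every cover has at least $(1-\gamma)k\ln|\Omega|$ sets.

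## 3 Problem definitions and complexity

**PROBLEM 3.1.** [$\mathcal A_1$-RULE SELECTION] *Given $T$, $\mathcal R$ and an integer $B\ge0$, maximize $|\mathrm{TP}(S)|$ over all $S\subseteq\mathcal R$ with $|\mathrm{FP}(S)|\le B$.*

We write OPT for the optimum. A *$(\rho,\lambda)$-approximation algorithm* returns a set $S$ with $|\mathrm{TP}(S)|\ge\rho\cdot\mathrm{OPT}$ and $|\mathrm{FP}(S)|\le\lambda B$.

The reduction in [8] starts from the following problem, written here in terms of rules. The positive transactions are its blue elements and the negative ones are its red elements.

**PROBLEM 3.2.** [RED-BLUE SET COVER] *Minimize $|\mathrm{FP}(S)|$ over all $S\subseteq\mathcal R$ with $\mathrm{TP}(S)=T^+$.*

### 3.1 Sharing false positives is hard

**DEFINITION 3.1.** A *cost table* consists of finite sets $V$, $\Sigma$ and $Q$, a subset $Q(v,a)\subseteq Q$ for each $(v,a)\in V\times\Sigma$, and a positive integer $b$. The elements of $Q$ are *tokens*. For a partial labeling $\ell:W\to\Sigma$, put
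$$Q(\ell)=\bigcup_{v\in W}Q(v,\ell(v)).$$
The *pair load* of the table is the largest number of pairs $(v,a)$ whose sets contain one given token. The *vertex load* is the largest number of distinct vertices among such pairs.

**LEMMA 3.1.** *Fix an integer $d\ge1$ and $\gamma\in(0,1)$, and consider three cases.*

- *(a) The vertex load is at most $d$, and $g=d$.*
- *(b) The pair load is at most $d$, and $g=d$. In this case, assume the Unique Games Conjecture.*
- *(c) The pair load is at most $d$, and $g=d/(2-2^{1-d})$.*

*In each case there is a polynomial-time reduction from 3SAT formulas $\varphi$ to cost tables with the stated load, with $|V|\ge|\varphi|$ and with $|\Sigma|$ bounded by a constant, such that the following hold.*

1. *If $\varphi$ is satisfiable, some $\ell:V\to\Sigma$ has $|Q(\ell)|\le b$.*
2. *Otherwise there is a set $Z\subseteq V$ with $|Z|\le\gamma|V|$ such that every partial labeling $\ell$ with domain $W\subseteq V\setminus Z$ satisfies*
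$$|Q(\ell)|\ \ge\ (1-\gamma)\,g\,b\,\frac{|W|}{|V|}.$$

*Proof.* Put $\delta=\gamma/3$ and $\eta=\delta^2/d^2$. Take a game from (G1) in case (a), from (G3) in case (b), and from (G2) in case (c).

Replace each $v\in V$ by $|\varphi|\deg(v)$ clones. A random edge is now a random original edge, with its endpoint in $V$ replaced by a uniformly random clone. The value is unchanged, because the value of a labeling of the clones is an average of values of original labelings. The marginal distribution on the new set $V$ is uniform, and $|V|\ge|\varphi|$.

*Weighted tokens.* Let $p=1$ in cases (a) and (b), and let $p=2$ in case (c). For each edge $e$, fix a map $\tau_e:\Sigma\to\{1,\dots,p\}$. In case (c), choose it to be injective on each fiber of $\pi_e$.

A token is a triple $(\sigma,c,\mathbf j)$, where $\sigma$ is a $d$-star, $c\in\Gamma$ and $\mathbf j\in\{1,\dots,p\}^d$. Its weight is $p^{1-d}\Pr[\sigma]$. The pair $(v,a)$ *reaches* this token *through slot $i$* if
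$$v_i=v,\qquad \pi_{e_i}(a)=c,\qquad \tau_{e_i}(a)=j_i.$$
Let $Q(v,a)$ be the set of tokens that $(v,a)$ reaches through some slot. A token and a slot determine $v$, and in cases (b) and (c) they also determine $a$. This gives the load bounds.

Let $w(\ell)$ be the total weight of $Q(\ell)$. Fix a star $\sigma$. Each slot whose vertex is labeled by $\ell$ reaches $p^{d-1}$ tokens of $\sigma$, of total weight $\Pr[\sigma]$. Two slots reach a common token only if they agree.

*Satisfiable formulas.* Take a labeling of value at least $1-\eta$, and let $\ell$ be its restriction to $V$. With probability at least $1-d\eta$, all edges of a random star are satisfied. The tokens of such a star that $\ell$ reaches all have the same $c$, and there are $p^d-(p-1)^d$ of them. Their weight is $h\Pr[\sigma]$, where
$$h=\frac{p^d-(p-1)^d}{p^{d-1}}=\frac dg\ \ge 1.$$
Any other star contributes at most $d\Pr[\sigma]$. Hence
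$$w(\ell)\le h+d^2\eta\le(1+\delta)h. \tag{3.1}$$

*Unsatisfiable formulas.* Let $\ell$ have domain $W$. The Bonferroni inequality within each star, together with (2.1), gives
$$w(\ell)\ \ge\ d\,\frac{|W|}{|V|}-\binom d2\eta. \tag{3.2}$$
This bound says nothing when $W$ is small, so we now remove its additive error.

Call $\ell$ *cheap* if $w(\ell)\le(1-\delta)d|W|/|V|$. The empty labeling is cheap. Choose a cheap labeling $\ell_0$ whose domain $Z$ is as large as possible. By (3.2),
$$|Z|/|V|\le d\eta/\delta\le\gamma.$$
Since $w$ is subadditive, the union of two cheap labelings with disjoint domains is cheap. By the maximality of $Z$, no labeling with a nonempty domain disjoint from $Z$ is cheap. Therefore
$$w(\ell)\ \ge\ (1-\delta)\,d\,\frac{|W|}{|V|}\qquad\text{whenever } W\subseteq V\setminus Z. \tag{3.3}$$
The set $Z$ is used only in the analysis and need not be computed.

*Removing the weights.* Let $N_0$ be the number of tokens, and put $R=\lceil N_0/\delta\rceil$. Replace a token of weight $x$ by $\lceil Rx\rceil$ copies. The loads do not increase, and the table has polynomial size because $x\le1$. A set of tokens of weight $x$ now has between $Rx$ and $Rx+N_0$ copies. Put
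$$b=\lfloor R(1+\delta)h+N_0\rfloor\le R(1+2\delta)h.$$
Property 1 follows from (3.1). Property 2 follows from (3.3), since $(1-\delta)/(1+2\delta)\ge1-3\delta=1-\gamma$. $\square$

### 3.2 Fixed overlap

Given a cost table and a triple $(\Omega,\mathcal F,k)$, we form their *product instance*. Its transactions and budget are
$$T^+=\Omega\times V,\qquad T^-=\mathcal F\times Q,\qquad B=kb.$$
For each $A\in\mathcal F$, $v\in V$ and $a\in\Sigma$, it has a rule $r=r(A,v,a)$ with
$$\mathrm{TP}(r)=A\times\{v\},\qquad \mathrm{FP}(r)=\{A\}\times Q(v,a).$$
The rules that apply to one negative transaction all have the same $A$, and $\mathrm{TP}(r)$ does not depend on $a$. So the overlap is at most the vertex load, and the frequency is at most the pair load.

**LEMMA 3.2.** *Suppose the cost table is obtained from $\varphi$ by Lemma 3.1.*

1. *If $\varphi$ is satisfiable and at most $k$ sets of $\mathcal F$ cover $\Omega$, then some $S$ has $\mathrm{TP}(S)=T^+$ and $|\mathrm{FP}(S)|\le B$.*
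2. *If $\varphi$ is unsatisfiable, let $S$ be any rule set. Let $k_v$ be the number of $A\in\mathcal F$ such that $r(A,v,a)\in S$ for some $a$. Then*
$$|\mathrm{FP}(S)|\ \ge\ (1-\gamma)\,g\,B\cdot\frac1{|V|}\sum_{v\notin Z}\frac{k_v}{k}.$$

*Proof.* For part 1, take the labeling $\ell$ of Lemma 3.1. Select $r(A,v,\ell(v))$ for every $v\in V$ and every $A$ in the cover. Each such $A$ contributes at most $b$ false positives.

For part 2, let $W_A$ be the set of $v\notin Z$ such that $r(A,v,a)\in S$ for some $a$. Choosing one such $a$ for each $v$ gives a partial labeling $\ell_A$ with $\{A\}\times Q(\ell_A)\subseteq\mathrm{FP}(S)$. These sets are disjoint for different $A$. Apply Lemma 3.1 to each $\ell_A$ and add the bounds, using $\sum_A|W_A|=\sum_{v\notin Z}k_v$. $\square$

We can now strengthen Proposition 3.1 of [8].

**THEOREM 3.1.** *Fix an integer $d\ge1$ and $\varepsilon>0$. It is NP-hard to distinguish the following two kinds of instances of $\mathcal A_1$-RULE SELECTION.*

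- ***Yes:** some $S$ has $|\mathrm{FP}(S)|\le B$ and $\mathrm{TP}(S)=T^+$.*
- ***No:** for every $\lambda\ge0$, every $S$ with $|\mathrm{FP}(S)|\le\lambda B$ has $|\mathrm{TP}(S)|\le(1-e^{-\lambda/g}+\varepsilon)\,n_+$.*

*This holds in each of three cases:*

- *(a) with $g=d$, on instances of overlap at most $d$;*
- *(b) with $g=d$, on instances of frequency at most $d$, assuming the Unique Games Conjecture;*
- *(c) with $g=d/(2-2^{1-d})$, on instances of frequency at most $d$.*

*Proof.* Put $\gamma=\min\{\varepsilon/4,1/2\}$. Apply Lemma 2.1 and the corresponding case of Lemma 3.1 to the same formula, and form the product instance. If the formula is satisfiable, this is a Yes instance by Lemma 3.2.

Suppose the formula is unsatisfiable and $|\mathrm{FP}(S)|\le\lambda B$. Put $x_v=k_v/k$ for $v\notin Z$, and $x_v=0$ for $v\in Z$. By Lemma 3.2, the average of the $x_v$ is at most $\lambda/((1-\gamma)g)$.

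For $v\notin Z$, Lemma 2.1 shows that $S$ covers at most a $1-e^{-x_v}+\gamma$ fraction of $\Omega\times\{v\}$. The vertices of $Z$ account for at most a $\gamma$ fraction of $T^+$. Using the concavity of $1-e^{-x}$ twice, we obtain
$$\frac{|\mathrm{TP}(S)|}{n_+}\ \le\ 2\gamma+1-e^{-\lambda/((1-\gamma)g)}\ \le\ 2\gamma+\frac{1-e^{-\lambda/g}}{1-\gamma}\ \le\ 1-e^{-\lambda/g}+4\gamma.\qquad\square$$

In a Yes instance, $\mathrm{OPT}=n_+$. A $(\rho,\lambda)$-approximation algorithm with constant $\rho>1-e^{-\lambda/g}$ would therefore tell the two kinds apart once $\varepsilon$ is small enough. The No condition holds for all $\lambda$ at once, so it bounds the entire trade-off curve between true and false positives.

### 3.3 Growing overlap

The table of Lemma 3.1 has size exponential in $d$. To reach polynomial overlap, we keep the load of the table constant and attach each vertex to many positive transactions. Each positive transaction will be a random block of vertices. To preserve the leading constant, a small vertex set must contain hardly more blocks than it could hold disjointly.

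**LEMMA 3.3.** *Let $0<\gamma\le1$. Let $N,\Delta,s,\kappa$ be positive integers such that $\theta=s/N$ satisfies*
$$\theta\le(2e^2)^{-2/\gamma},\qquad \ln(e\Delta/\theta)\le\kappa\le N.$$
*Take $\Delta$ independent uniformly random orderings of a set of $N$ vertices. Cut each ordering into $\lfloor N/\kappa\rfloor$ consecutive blocks of size $\kappa$, discarding the remainder. With probability at least $1-2^{-s}$, every set of at most $s$ vertices contains fewer than $(1+\gamma)s/\kappa$ blocks, counted with multiplicity.*

*Proof.* Let $M=\Delta\lfloor N/\kappa\rfloor$ and $j=\lceil(1+\gamma)s/\kappa\rceil$. Fix a set $W$ of size $s$. Any $t$ given positions of one ordering all hold vertices of $W$ with probability at most $\theta^t$. So any $j$ given blocks all lie in $W$ with probability at most $\theta^{j\kappa}$.

We have $M/j\le\Delta/\theta$, so $\binom Mj\le(e\Delta/\theta)^j\le e^{j\kappa}$. We also have $s\le j\kappa/(1+\gamma)$, so $\binom Ns\le(e/\theta)^{j\kappa/(1+\gamma)}$. The probability that some set of size $s$ contains $j$ blocks is therefore at most
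$$\binom Ns\binom Mj\theta^{j\kappa}\ \le\ \big(e^2\theta^{\gamma/(1+\gamma)}\big)^{j\kappa}\ \le\ \big(e^2\theta^{\gamma/2}\big)^{j\kappa}\ \le\ 2^{-j\kappa}\ \le\ 2^{-s}.\qquad\square$$

**THEOREM 3.2.** *Fix $\lambda\ge1$, $\varepsilon>0$ and $\beta\in[0,1)$. Let $d(n)$ be an integer function, computable in time polynomial in $n$, with $1\le d(n)\le n^\beta$. There is a randomized polynomial-time reduction from 3SAT to instances of $\mathcal A_1$-RULE SELECTION with $n$ transactions and overlap at most $d(n)$, such that the following hold.*

1. *If the formula is satisfiable, there is always an $S$ with $|\mathrm{FP}(S)|\le B$ and $\mathrm{TP}(S)=T^+$.*
2. *Otherwise, with probability at least $2/3$, every $S$ with $|\mathrm{FP}(S)|\le\lambda B$ has*
$$|\mathrm{TP}(S)|\le(1+\varepsilon)\big(1-e^{-\lambda/d(n)}\big)\,n_+.$$

*Consequently, unless NP = ZPP, these instances have no deterministic polynomial-time $\big((1+\varepsilon)(1-e^{-\lambda/d(n)}),\lambda\big)$-approximation algorithm. Randomized algorithms are excluded unless NP $\subseteq$ BPP.*

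*Proof.* Choose $\gamma\in(0,1]$ with $(1+\gamma)^5\le1+\varepsilon$. Choose an integer $D$ with
$$(1+\gamma)\lambda/D\le(2e^2)^{-2/\gamma},$$
and put $d_0=\lceil2D/\gamma\rceil$. These are all constants. By padding, we may assume that the formula $\varphi$ is sufficiently long.

Apply Lemma 3.1(a) with load $D$ and error $\gamma'=\gamma/(3D)$, and write $N=|V|$. Also construct the instance of Theorem 3.1(a) for each overlap below $d_0$, with error at most $\varepsilon(1-e^{-\lambda/d_0})$. Let $n_0=|\varphi|^{O(1)}$ be an upper bound on $N$, on $|Q|$, and on the number of transactions in each of these finitely many instances. Put
$$n=(2n_0)^{\lceil1/(1-\beta)\rceil},\qquad d=d(n).$$
Then $d\le n/(2n_0)$.

We construct an instance with at most $n$ transactions and add empty transactions to reach exactly $n$. These are negative, and no rule applies to them. If $d<d_0$, the instance of Theorem 3.1(a) for overlap $d$ has the required properties. From now on, let $d\ge d_0$.

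*Construction.* Put
$$\Delta=\lfloor d/D\rfloor,\qquad \kappa=\lceil\log_2(6d)\rceil,\qquad s=\lfloor(1+\gamma)\lambda N/D\rfloor.$$
Since $N\ge|\varphi|$ and $\kappa=O(\log|\varphi|)$, we may assume that $s\ge2$, that $s/N\ge1/(2D)$, and that $\kappa\lfloor N/\kappa\rfloor\ge N/(1+\gamma)$. Then $e\Delta N/s\le2eD\Delta\le6d$, so the hypotheses of Lemma 3.3 hold. Draw the blocks as in that lemma.

The positive transactions are the blocks, the negative transactions are the tokens, and $B=b$. For each block $H$ and each labeling $a:H\to\Sigma$, create a rule $r$ with
$$\mathrm{TP}(r)=\{H\},\qquad \mathrm{FP}(r)=Q(a).$$
There are at most $dN\le n/2$ blocks and at most $n_0\le n/2$ tokens. Each block has $|\Sigma|^\kappa=d^{O(1)}$ rules, so the instance has polynomial size.

A token belongs to the sets $Q(v,a)$ of at most $D$ vertices $v$, and each vertex lies in at most $\Delta$ blocks. Rules of the same block are equivalent. Hence the overlap is at most $D\Delta\le d$.

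*Satisfiable formulas.* Take $\ell$ with $|Q(\ell)|\le b$. For every block, select the rule given by the restriction of $\ell$ to that block. This works for every choice of orderings.

*Unsatisfiable formulas.* Suppose the conclusion of Lemma 3.3 holds, and let $|\mathrm{FP}(S)|\le\lambda b$. Let $W$ be the union of the blocks in $\mathrm{TP}(S)$. Give each $v\in W\setminus Z$ the label it has in one selected rule whose block contains it. The resulting labeling $\ell$ satisfies $Q(\ell)\subseteq\mathrm{FP}(S)$. By Lemma 3.1,
$$|W|\ \le\ \gamma'N+\frac{\lambda N}{(1-\gamma')D}\ \le\ \Big(\frac\gamma3+1+\frac{2\gamma}3\Big)\frac{\lambda N}D.$$
Thus $|W|\le s$, and Lemma 3.3 gives $|\mathrm{TP}(S)|<(1+\gamma)s/\kappa$.

Since $d\ge d_0$, we have $D\Delta\ge d-D\ge d/(1+\gamma)$ and $\lambda/d\le\gamma$. It follows that
$$\frac{|\mathrm{TP}(S)|}{n_+}\le\frac{(1+\gamma)s}{\Delta\,\kappa\lfloor N/\kappa\rfloor}\le(1+\gamma)^3\frac{\lambda}{D\Delta}\le(1+\gamma)^4\frac\lambda d\le(1+\gamma)^5\big(1-e^{-\lambda/d}\big).$$
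The last step uses $1-e^{-x}\ge x/(1+x)$.

The conclusion of Lemma 3.3 holds with probability at least $3/4$. Sampling the orderings with polynomially many fair coins loses less than $1/12$ of this probability, which proves property 2.

Finally, run the reduction with $\varepsilon/2$ and apply the supposed approximation algorithm. If the algorithm is deterministic, we get a test that accepts every satisfiable formula and rejects every other formula with probability at least $2/3$. Then NP $\subseteq$ coRP, which implies NP = ZPP. A randomized algorithm gives NP $\subseteq$ BPP in the same way. $\square$

### 3.4 Two consequences

The product instance also multiplies the hardness of Set Cover. The set system is now much larger than the cost table, so a separate additive error for each of its sets, as in (3.2), would be too costly. Lemma 3.2 has no such error.

**THEOREM 3.3.** *Fix an integer $d\ge1$ and $\varepsilon>0$. In each of the cases (a), (b) and (c) of Theorem 3.1, with the same restriction, assumption and value of $g$, it is NP-hard to approximate RED-BLUE SET COVER within a factor $(1-\varepsilon)\,g\ln n_+$.*

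*Proof.* Choose $\gamma\in(0,1)$ with $(1-\gamma)^4>1-\varepsilon$, and obtain a cost table from $\varphi$ by Lemma 3.1. Pad $\varphi$ to a formula $\psi$ of polynomial length, long enough that (SC) yields a set system with $|\Omega|\ge|V|^{1/\gamma}$. In the product instance, $\ln n_+\le(1+\gamma)\ln|\Omega|$.

If $\varphi$ is satisfiable, Lemma 3.2 gives a cover with at most $B$ false positives. Otherwise, let $\mathrm{TP}(S)=T^+$. For each $v$, the $k_v$ sets used at $v$ cover $\Omega$, so $k_v\ge(1-\gamma)k\ln|\Omega|$. Lemma 3.2 and $|Z|\le\gamma|V|$ give
$$|\mathrm{FP}(S)|\ge(1-\gamma)^3gB\ln|\Omega|\ge(1-\gamma)^4gB\ln n_+.\qquad\square$$

So far the rule collections have been arbitrary. The bounds for frequency also hold for the complete output of a support-and-confidence miner. Here the *support* of a rule $r$ is $|\mathrm{TP}(r)|$, and its *confidence* is $|\mathrm{TP}(r)|/(|\mathrm{TP}(r)|+|\mathrm{FP}(r)|)$.

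**COROLLARY 3.1.** *Fix a confidence threshold below 1. Cases (b) and (c) of Theorem 3.1 remain true when $\mathcal R$ must consist of all rules $X\to\{y\}$, with $X\ne\emptyset$, that meet this threshold and a support threshold given in the input. In this version, the Yes condition requires $|\mathrm{TP}(S)|\ge(1-\varepsilon)n_+$ in place of $\mathrm{TP}(S)=T^+$.*

*Proof.* Take the instance of Theorem 3.1 with error $\varepsilon/2$, written with items $x_r$ and $y$ as in Section 2. Every rule has the same number $\sigma_0=|\Omega|/k\ge1$ of true positives. Replace each positive transaction by $R$ copies, and add the transaction $\{x_r,y\}$ for each rule $r$. Set the support threshold to $R\sigma_0+1$.

Each original rule meets the support threshold. A rule with two or more items on its left-hand side applies to none of the added transactions, so its support is at most $R\sigma_0$.

Each original rule has confidence at least $R/(R+|T^-|)$. A polynomially large $R$ makes this exceed the confidence threshold, and also makes the added transactions at most an $\varepsilon/2$ fraction of the positive ones. The negative transactions are unchanged, so the frequency is preserved and the Yes and No conditions follow. $\square$

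## 4 Algorithms for RULE SELECTION problems

Algorithm 1 uses the selection criterion of the Greedy_1 heuristic of [8]. It adds a budget check before each insertion and the partial enumeration of [17, 25]. It does not need to know the overlap.

---

**Algorithm 1** The Seeded_Greedy algorithm.

**Input:** A database $T$, rules $\mathcal R$, a budget $B$ and a constant $\lambda\ge1$.
**Output:** A set $S\subseteq\mathcal R$ with $|\mathrm{FP}(S)|\le\lambda B$.

1. Put $q=\lceil e^\lambda\rceil$.
2. For each $K\subseteq\mathcal R$ with $|K|\le q$ and $|\mathrm{FP}(K)|\le B$:
   - Put $S=K$ and $C=\{r\in\mathcal R:|\mathrm{TP}(r)\setminus\mathrm{TP}(K)|\le|\mathrm{TP}(K)|/q\}$.
   - While some $r\in C$ has $\mathrm{TP}(r)\not\subseteq\mathrm{TP}(S)$:
     - Choose such an $r$ that minimizes $|\mathrm{FP}(r)\setminus\mathrm{FP}(S)|\,/\,|\mathrm{TP}(r)\setminus\mathrm{TP}(S)|$.
     - If $|\mathrm{FP}(S\cup\{r\})|>\lambda B$, leave the while loop. Otherwise add $r$ to $S$.
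   - Record $S$.
3. Return a recorded set with the most true positives.

---

**PROPOSITION 4.1.** *On instances of overlap at most $d$, where $d\ge1$, Seeded_Greedy is a $(1-e^{-\lambda/d},\lambda)$-approximation algorithm.*

*Proof.* Let $O$ be an optimal solution. Deleting one of two equivalent rules loses no true positives, so we may assume that the rules of $O$ are pairwise inequivalent. Each negative transaction is then a false positive of at most $d$ rules of $O$.

If $|O|\le q$, the seed $K=O$ suffices. Otherwise, order $O$ by repeatedly taking a rule that adds the most true positives, and let $K$ consist of the first $q$ rules. Every later rule adds at most $|\mathrm{TP}(K)|/q$ true positives to $K$, so $O\setminus K\subseteq C$.

Put $B'=B-|\mathrm{FP}(K)|$ and $\delta(S)=\mathrm{OPT}-|\mathrm{TP}(S)|$. For every $S\supseteq K$,
$$\sum_{r\in O\setminus K}|\mathrm{FP}(r)\setminus\mathrm{FP}(S)|\le dB',\qquad \sum_{r\in O\setminus K}|\mathrm{TP}(r)\setminus\mathrm{TP}(S)|\ge\delta(S).$$

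We may assume that $\delta(S)>0$ throughout the run from $K$, since otherwise we are done. A candidate rule then always exists. If the chosen rule adds $c$ false positives and $x$ true positives, the two inequalities give $c/x\le dB'/\delta(S)$. The loop can end only by rejecting a rule with $c>0$, so $B'>0$. For each chosen rule, including the rejected one,
$$\delta(S\cup\{r\})\le\delta(S)\Big(1-\frac c{dB'}\Big)\le\delta(S)\,e^{-c/(dB')}.$$

The values $c$ add up to more than $\lambda B-|\mathrm{FP}(K)|\ge\lambda B'$. The rejected rule would have added at most $|\mathrm{TP}(K)|/q$ true positives. The recorded set therefore satisfies
$$|\mathrm{TP}(S)|\ge\mathrm{OPT}-e^{-\lambda/d}\big(\mathrm{OPT}-|\mathrm{TP}(K)|\big)-\frac{|\mathrm{TP}(K)|}q\ge(1-e^{-\lambda/d})\,\mathrm{OPT},$$
because $1/q\le e^{-\lambda}\le e^{-\lambda/d}$. $\square$

**Running time:** Given the sets $\mathrm{TP}(r)$ and $\mathrm{FP}(r)$, each of the $O(m^q)$ seeds needs at most $m$ iterations of time $O(mn)$. The total is $O(m^{q+2}n)$, and $q=3$ when $\lambda=1$.

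**Red-Blue Set Cover:** Following [22], give each rule the weight $|\mathrm{FP}(r)|$ and run the greedy algorithm for weighted Set Cover [7]. An optimal solution with pairwise inequivalent rules has total weight at most $d$ times its number of false positives. The resulting ratio is at most $d(1+\ln n_+)$, which matches cases (a) and (b) of Theorem 3.3.

**Overlap close to $n$:** The restriction $\beta<1$ in Theorem 3.2 has an algorithmic explanation. For any constant $C\le d$, some $\lceil Cn/d\rceil$ or fewer rules of an optimal solution cover a $C/d$ fraction of its true positives, and they respect the budget. When $d=n^{1-o(1)}$, exhaustive search finds such a set in time $m^{n^{o(1)}}\mathrm{poly}(m,n)$. A reduction as in Theorem 3.2 for this range would thus put NP in randomized subexponential time.

## 5 Related work

Davis, Schwarz and Terzi [8] introduced Problem 3.1 and proved it NP-hard. They also study a second, averaging model, which they solve in polynomial time and which we do not consider.

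The closest earlier lower bounds are those for maximum coverage and Set Cover [11, 12, 13, 19]. They give the case $d=1$ of Theorems 3.1 and 3.3. We know of no earlier lower bound that matches the greedy guarantee for any $d\ge2$. Sigalas et al. [24] study the same budgeted objective for domination in graphs, and their hardness proof gives each selectable vertex a private false positive. Boileau et al. [4] study instances in which every element lies in few sets, but their objective is the difference between true and false positives.

The guarantees in Section 4 are essentially known. Arulselvan [3] proved the ratio $1-e^{-1/d}$ for Set-Union Knapsack with frequency $d$, where the objective is additive. Zhang and Vorobeychik [26] analyzed the greedy method for submodular objectives under general costs. Iyer and Bilmes [14] studied submodular objectives under submodular budgets and obtained bounds in terms of curvature that are tight up to logarithmic factors. Their lower bounds concern oracle access, while ours concern explicit databases. The bound of order $d\log n_+$ for Red-Blue Set Cover with frequency $d$ appears in Peleg [22]. Theorem 3.3(b) shows that, under the Unique Games Conjecture, its dependence on $d$ cannot be improved for any fixed $d$.

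Without a bound on sharing, Red-Blue Set Cover [5] is NP-hard to approximate within $2^{\log^{1-o(1)}m}$ [10] and has an $\tilde O(m^{1/3})$-approximation [6]. Problem 3.1 also contains Densest $k$-Subhypergraph, a close relative of Maximum Balanced Biclique. For the latter, near-optimal hardness is known under the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP [18]. These results do not give the dependence on overlap.

Several of our tools are borrowed. Charging for the labels that a solution induces on one side of a projection game goes back to [1, 10]. Testing agreement on stars follows [12, 19]. Amplifying a gap with a random disperser follows Zuckerman [27]. Discarding a maximal poorly expanding set is a standard step in the study of expanders. What we add is the cost table of Lemma 3.1, which has essentially optimal load and a purely multiplicative error, and its two uses in Sections 3.2 and 3.3.

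## 6 Conclusions

We determined the approximability of $\mathcal A_1$-RULE SELECTION as a function of overlap. With a constant budget factor $\lambda$, the threshold is $1-e^{-\lambda/d}$. This holds for fixed $d$ unless P = NP, and for efficiently computable $d\le n^\beta$ with $\beta<1$ unless NP = ZPP. In these ranges, the greedy criterion of [8], with small seeds, is optimal in the worst case.

Three questions remain. Theorem 3.2 is randomized, and an explicit family of blocks with the properties used in its proof would make it deterministic. Our bounds for frequency cover only fixed $d$. Finally, the instances of Theorem 3.2 have polynomially many rules but may have far more rules than transactions, so we do not obtain a tight bound in terms of $m$.
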